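# How many spare bikes does a balancing truck need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the static stations balancing problem, a truck of capacity $C$ must bring each station $v$ from $x_v$ bikes to $y_v$ bikes at minimum cost. The usual integer programming bound provides a list of moves, with their loads, but not an order in which the bikes are there when needed. We ask how large the reserves $\min(x_v,y_v)$ must be for such an order to exist.

For lists of $M$ moves and every $C\ge 2$, the worst-case answer is $\Theta(C\log M)$ bikes per station. We also prove that the integer programming bound equals the optimum as soon as each station $v$ has $C(2+\lceil\log_2\deg v\rceil)$ spare bikes, and that the same number of spare docks is then enough. When one-way streets are allowed, $\Omega(C\log n)$ spare bikes per station can be necessary on networks with $n$ stations, already for $C=2$.

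**Mathematics Subject Classification.** 90B06, 90C27, 11K38.

## 1. Spare bikes in a self service system

A station that holds 12 bikes in the evening and must hold 15 in the morning has 12 bikes that nobody asks to move. We call them *spare*. They are nevertheless useful: the driver may borrow some, deliver them elsewhere, and replace them later with bikes collected further on.

Benchimol et al. [1] introduced the STATIC STATIONS BALANCING PROBLEM (SSBP) as a model of this nightly work. Spare bikes play no role in their formula for trees or in their lower bound, which depend only on the differences $x_v-y_v$. The lower bound selects the streets to be travelled, and a flow then gives the number of bikes carried on each trip. The resulting list is correct as an account of the whole night. Yet every way of driving through it may require taking a bike from an empty station.

With enough spare bikes this difficulty disappears. How many are enough? One truckload for each visit of the truck certainly is, but the number of visits can be exponential in the size of the input. One might hope that a fixed number of truckloads always suffices, since the driver chooses the order. We show that the answer is logarithmic. The obstruction is the theorem of Schmidt that no sequence of points fills an interval evenly at all times.

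## 2. Results, notations and plan

### 2.1. Previous works and results

The passage from the integer program and its flow to an actual route is discussed, and left unsettled, at the end of Section 6 of [1]. Chemla, Meunier and Wolfler Calvo [3] study the directed form of this relaxation. They show that it is **NP**-complete to decide whether one of its solutions comes from a route. Erdoğan, Battarra and Wolfler Calvo [4] obtain an exact algorithm by cutting off the solutions that do not. Bruck et al. [2] study the variant in which temporary operations are forbidden.

We know of no earlier work on the reserves that make the relaxation exact. The nearest general tool is the Steinitz lemma [7]. On $n$ stations, it orders the cycles of a closed list of moves with fluctuations $O(nC)$, without joining them into a walk.

We call a list of loaded moves as above a *worksheet* (see Section 3). Our results are the following.

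- Every worksheet can be ordered so that a station $v$ left $d\geq1$ times stays within $C(2+\lceil\log d\rceil)$ of the interval between $x_v$ and $y_v$ (Theorem 1).
- On any network, the lower bound is exact if each station $v$ has $C(2+\lceil\log\deg v\rceil)$ spare bikes. This threshold depends neither on the costs nor on the imbalances (Theorem 2).
- For every $C\ge2$, some worksheets with at most $M$ moves require $\Omega(C\log M)$ spare bikes at some station, whatever the order (Theorem 3).
- For every $C\ge 2$, on some networks with at most $n$ stations and one-way streets, the lower bound is attained only if some station has $\Omega(C\log n)$ spare bikes (Theorem 4).

The question is thus settled, up to a constant factor, for worksheets, for networks in which one-way streets are allowed, and for networks of bounded degree (Section 5). For the optimum on two-way networks of unbounded degree, we do not know whether the logarithm is needed.

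Several ingredients are classical. We halve a graph along closed trails, as Gabow [5] does for edge colouring. We pair moves at a vertex in the manner of Kotzig [8]. We join trails by a variant of Hierholzer's insertion, suggested by the cycle popping of Wilson [10].

### 2.2. Notations and tools

Logarithms are in base 2. We put $\lambda(0)=0$ and $\lambda(d)=\lceil\log d\rceil$ for $d\ge1$, so that $\lambda(\lceil d/2\rceil)=\lambda(d)-1$ for $d\ge2$. For $b\ge0$ we put
$$I(a,b)=[\min(0,a)-b,\ \max(0,a)+b].$$
We write $x(U)=\sum_{v\in U}x_v$, and $\delta(U)$ for the set of edges with exactly one end in $U$. We use two known results.

**Gale's theorem** [6]. *Let $f\in\mathbb Z^V$ with $f(V)=0$. A directed multigraph on $V$ has an integer flow with values in $[0,C]$ and net outflow $f_v$ at each $v$ if and only if every $U\subseteq V$ is left by at least $f(U)/C$ arcs.*

**Schmidt's theorem** [9]. *There is a constant $\kappa_0>0$ such that, for all $N\ge2$ and $\xi_1,\dots,\xi_N\in[0,1)$, there exist $k\le N$ and $\theta\in(0,1]$ with*
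$$\bigl|\,\#\{j\le k:\xi_j<\theta\}-k\theta\,\bigr|\ge\kappa_0\log N .$$

### 2.3. Plan

Section 3 defines worksheets and relates them to the integer program of [1]. Section 4 shows how to order a worksheet, and Section 5 applies this to the SSBP. Section 6 constructs the worksheets that cannot be ordered well. Section 7 lists open questions.

## 3. The model

A *network* is a loopless directed graph $(V,A)$ with nonnegative costs $c$ on the arcs. It is *two-way* if each arc has a reverse arc of the same cost; this is the undirected setting of [1]. We write $\deg v$ for the number of stations joined to $v$ by an arc in either direction. We are also given an integer capacity $C\ge1$, two stations $p,q$, and $x,y\in\mathbb Z_+^V$ with $x(V)=y(V)$. Station $v$ has $\min(x_v,y_v)$ *spare bikes*.

A *move* is a triple $(u,v,\ell)$ with $uv\in A$ and *load* $\ell\in\{0,\dots,C\}$. It costs $c_{uv}$, and it is *partial* if $0<\ell<C$. A set of moves may contain several copies of a move, which we regard as distinct. For such a set $S$,

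- $g_v(S)$, the *gain* of $v$, is the total load entering $v$ minus the total load leaving $v$;
- $d_v(S)$ is the number of moves leaving $v$;
- $k_v(S)$ is the number of partial moves entering or leaving $v$.

The set $S$ is *circulating* if every station is entered as often as it is left. It need not be connected.

A *worksheet* is a finite set $\Pi$ of moves that satisfies $g_v(\Pi)=y_v-x_v$ for all $v$ and can be arranged into a walk from $p$ to $q$. Each such arrangement is an *ordering*. If $S$ is a prefix of an ordering whose last move leaves $v$, we say that the truck *leaves $x_v+g_v(S)$ bikes at $v$*. An ordering is a *route* if all these numbers are nonnegative.

The SSBP asks for the minimum cost OPT of a route. We denote by LB the minimum cost of a worksheet. Thus $\mathrm{LB}\le\mathrm{OPT}$, and LB depends on $x$ and $y$ only through $x-y$.

An ordering has *margin $b$ at $v$* if all the numbers of bikes left at $v$ belong to
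$$[\min(x_v,y_v)-b,\ \max(x_v,y_v)+b].$$
Station $v$ then needs only $b$ spare bikes, and only $b$ docks beyond $\max(x_v,y_v)$.

**Assumption.** At least one worksheet exists.

For a two-way network with edge set $E$, put $\eta(U)=|U\cap\{q\}|-|U\cap\{p\}|$. Consider the problem of minimizing $\sum_e c_ez_e$ over $z\in\mathbb Z_+^E$ subject to the following conditions.

1. The stations with $z(\delta(v))$ odd are $p$ and $q$ if $p\ne q$, and there are none if $p=q$.
2. In the support of $z$, the component of $p$ contains $q$ and all $v$ with $x_v\ne y_v$.
3. For all $U\subseteq V$, we have $z(\delta(U))\ge2\lceil(x(U)-y(U))/C\rceil+\eta(U)$.

This is program (2) of [1], with the subtour constraints put in words and the parities at $p$ and $q$ imposed explicitly. The next statement is essentially observed in [1].

**Proposition 1.** *On a two-way network, the value of this program is* LB.

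*Proof.* A walk from $p$ to $q$ using each edge $e$ exactly $z_e$ times leaves $U$ exactly $(z(\delta(U))-\eta(U))/2$ times. For such a walk, condition 3 is therefore Gale's condition for the existence of loads. Hence every worksheet gives a feasible $z$. Conversely, given a feasible $z$, take an Eulerian walk from $p$ to $q$ in the component of $p$, and apply Gale's theorem in this component. We get a worksheet of no greater cost. □

## 4. Ordering a worksheet

We first cut the worksheet into closed trails and put them in a good order, ignoring the position of the truck. We then join these trails into one walk.

### 4.1. Ordering closed trails

**Lemma 1.** *Every circulating set $S$ has a partition into circulating sets $S',S''$ such that, for all $v$,*
$$d_v(S'),\,d_v(S'')\le\lceil d_v(S)/2\rceil\qquad\text{and}\qquad|g_v(S')-g_v(S)/2|\le C.$$

*Proof.* At each $v$, sort the entering moves by nonincreasing load. Pair the first with the second, the third with the fourth, and so on. Do the same with the leaving moves. If $d_v(S)$ is odd, pair the last entering move with the last leaving move.

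Each move now has a partner at each end. Following partners decomposes $S$ into closed trails of the underlying undirected multigraph. Travel along each of them. Put in $S'$ the moves traversed forwards, and in $S''$ the others. Two paired entering moves fall in different sets, as do two paired leaving moves. A mixed pair falls in a single set. So $S'$ and $S''$ are circulating and have the required degrees.

Let $\ell_1\ge\dots\ge\ell_d$ be the loads entering $v$, and put $\ell_{d+1}=0$. The total loads entering $v$ in $S'$ and in $S''$ differ by at most $(\ell_1-\ell_2)+(\ell_3-\ell_4)+\dots\le C$. The same holds for the leaving loads. Hence $|g_v(S')-g_v(S'')|\le2C$. □

**Lemma 2.** *Every circulating set $S$ has a partition into elementary directed cycles $K_1,\dots,K_m$ such that, for all $v$ and $0\le j\le m$,*
$$g_v(K_1\cup\dots\cup K_j)\in I\bigl(g_v(S),\,C\lambda(d_v(S))\bigr).$$

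*Proof.* If $d_v(S)\le1$, the condition at $v$ holds for every partition into cycles, since the gain is $0$ or $g_v(S)$. We use induction on $\max_vd_v(S)$, which we may thus assume to be at least 2. Take $S',S''$ from Lemma 1. List the cycles given by induction for $S'$, then those for $S''$.

Let $d_v(S)\ge2$. The three numbers $0$, $g_v(S')$ and $g_v(S)$ lie in $I(g_v(S),C)$. Along the first part of the list, the gain stays within $C(\lambda(d_v(S))-1)$ of the interval between $0$ and $g_v(S')$. Along the second part, it stays within the same distance of the interval between $g_v(S')$ and $g_v(S)$. □

We now remove the contribution of the full and empty moves. A *closed trail* is a nonempty cyclic sequence of distinct moves, each starting where the previous one ends. A *passage* through $v$ is a pair of consecutive moves, the first of which enters $v$. Its gain is the first load minus the second.

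Given a sequence $K_1,\dots,K_m$ of closed trails, a *level* of $v$ is either $0$ or a number
$$g_v(K_1\cup\dots\cup K_{j-1})+\sigma,$$
where $1\le j\le m$ and $\sigma$ is the total gain of some set of passages of $K_j$ through $v$.

**Lemma 3.** *Every circulating set $S$ has a partition into a sequence of closed trails such that all levels of each station $v$ lie in $I\bigl(g_v(S),\,C\lambda(\min(d_v(S),k_v(S)))\bigr)$.*

*Proof.* We split each station $v$ into copies. Initially there is one copy, the *core*. Let $g$ denote its current gain. Suppose that the core has an entering move and a leaving move, neither partial, such that the entering load minus the leaving load lies in $I(g,0)$. Then detach these two moves from the core and attach them to a new copy of $v$. Repeat as long as possible. The set stays circulating. The gains of the copies add up to $g_v(S)$, and are all nonnegative or all nonpositive.

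We claim that the final core is left at most $k_v(S)$ times. Write $k_v(S)=k^-+k^+$, where $k^-$ counts the entering partial moves and $k^+$ the leaving ones. The claim is clear if all entering moves of the core are partial, or if all its leaving moves are. Otherwise, since two non-partial moves of equal load can always be detached, one of the following holds.

- The non-partial entering moves, $a\geq1$ in number, are all full, and the non-partial leaving moves are all empty. As no pair can be detached, $C>g\ge(a-k^+)C$. So $a\le k^+$, and the core is entered $a+k^-\le k_v(S)$ times.
- The non-partial leaving moves, $a\geq1$ in number, are all full, and the non-partial entering moves are all empty. Then $-C<g\le(k^--a)C$. So $a\le k^-$, and the core is left $a+k^+\le k_v(S)$ times.

This proves the claim. Apply Lemma 2 after all stations have been split, and then identify the copies again. The cycles become closed trails. The passages of $K_j$ through $v$ go through distinct copies of $v$. A level of $v$ is therefore a sum, over the copies $w$, of numbers $g_w(K_1\cup\dots\cup K_{j_w})$ with $j_w\in\{j-1,j\}$.

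The term of a detached copy $w$ lies in $I(g_w(S),0)$. The term of the core $w$ lies within $C\lambda(\min(d_v(S),k_v(S)))$ of $I(g_w(S),0)$. Since the gains have a common sign, these intervals add up to $I(g_v(S),0)$. □

### 4.2. Joining the trails

Consecutive trails may be far apart, so the truck cannot follow the list. It is enough, however, that each station sees its own trails almost in the prescribed order. This can be achieved at the price of one truckload.

**Lemma 4.** *Let $P$ be an elementary directed path from $p$ to $q$, reduced to a vertex if $p=q$. Let $K_1,\dots,K_m$ be closed trails. Assume that no two of $P,K_1,\dots,K_m$ share a move and that their union is connected. Then all their moves can be arranged into a walk from $p$ to $q$ with the following property. For each prefix $S$ whose last move leaves $v$, there is a level $\gamma$ of $v$ such that*
$$|g_v(S)-\gamma|\le C,\qquad\text{and moreover}\quad g_v(S)\le\gamma\ \text{ if }v=p.$$

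*Proof.* We use induction on $m$. For $m=0$, follow $P$ and take $\gamma=0$.

Let $m\ge1$. Let $H_0,\dots,H_t$ be the components of $P\cup K_2\cup\dots\cup K_m$, with $P\subseteq H_0$. The trails of each component keep their relative order. Each component meets $K_1$. We build the walk in three steps.

1. Let $W_0$ be the walk given by induction for $H_0$, and let $u$ be its first vertex on $K_1$. Note that $u=p$ if $p$ is on $K_1$. Open $K_1$ at a passage through $u$, so that it becomes a walk from $u$ to $u$.
2. For each $i\ge1$, consider the *last* passage of this walk through a vertex of $H_i$, and call that vertex $u_i$. Let $W_i$ be the walk from $u_i$ to $u_i$ given by induction for $H_i$. Insert $W_i$ between the two moves of this passage.
3. Insert the resulting closed walk into $W_0$ at the *first* occurrence of $u$.

Let $S$ be a prefix whose last move $e$ leaves $v$.

*Case 1: $e\in K_1$ and $v=u$.* The moves of $S$ at $v$ are some complete passages of $K_1$, the leaving move of the opened passage and, if $v\ne p$, one entering move of $W_0$. Take for $\gamma$ the gain of the complete passages.

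*Case 2: $e\in K_1$ and $v\ne u$.* If $e$ immediately follows some $W_i$ with $i\geq1$, then $S$ contains all moves at $v=u_i$, and $v$ is not on $P$. So $g_v(S)=g_v(K_1\cup\dots\cup K_m)$ is a level. Otherwise, by the choice of $u$ and of the $u_i$, no move at $v$ outside $K_1$ has been made yet. The moves of $S$ at $v$ form complete passages of $K_1$, and $g_v(S)$ is again a level.

*Case 3: $e\in W_i$ for some $i\ge0$.* Let $S'=S\cap W_i$, and let $\gamma'$ be the level in $H_i$ given by induction for $S'$. The trails of the other components avoid $v$, so $\gamma=g_v(K_1)+\gamma'$ is a level for the whole sequence.

Unless $i\ge1$ and $v=u_i$, all moves of $K_1$ at $v$ belong to $S$. Then $g_v(S)-\gamma=g_v(S')-\gamma'$, and we are done, also when $v=p$.

If $i\ge1$ and $v=u_i$, exactly one move of $K_1$ at $v$ is missing from $S$. It is a leaving move, say of load $\ell$. Thus
$$g_v(S)-\gamma=\ell+(g_v(S')-\gamma').$$
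The first term lies in $[0,C]$. The second lies in $[-C,0]$, because $W_i$ starts at $v$. □

**Theorem 1.** *Every worksheet $\Pi$ has an ordering with margin*
$$C\bigl(2+\lambda(\min(d_v(\Pi),k_v(\Pi)))\bigr)$$
*at every station $v$.*

*Proof.* Take an elementary path $P\subseteq\Pi$ from $p$ to $q$. The set $S=\Pi\setminus P$ is circulating, and $|g_v(S)-(y_v-x_v)|=|g_v(P)|\le C$. Apply Lemma 3 to $S$, and then Lemma 4, which adds another $C$. □

**Remark.** All steps take time polynomial in the length of the worksheet written move by move. For $C=1$ there are no partial moves, so two spare bikes per station are always enough.

## 5. When the lower bound is exact

For the SSBP we may choose the loads, and this makes the margin independent of the number of visits.

**Theorem 2.** *Consider any network, and put $b_v=C(2+\lambda(\deg v))$. If every station $v$ has at least $b_v$ spare bikes, then $\mathrm{OPT}=\mathrm{LB}$. Moreover, some optimal route then never leaves more than $\max(x_v,y_v)+b_v$ bikes at any station $v$.*

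*Proof.* Among the cheapest worksheets, choose $\Pi$ with the fewest partial moves. Suppose that these moves contain a cycle of the underlying undirected multigraph, possibly of length two. Add one to the loads of its forward moves and subtract one from the loads of its backward moves. Repeat until some load reaches $0$ or $C$. The gains and the cost are unchanged, which contradicts the choice of $\Pi$.

The partial moves therefore form a forest, and $k_v(\Pi)\le\deg v$. Theorem 1 gives an ordering with margin $b_v$ at each $v$. It is a route of cost LB. □

**Remark.** In a forest on $n$ vertices we have $\sum_v\lambda(k_v)\le\sum_v\max(k_v-1,0)\le n$. So $3nC$ spare bikes in total suffice, if they may be placed once the imbalances are known.

**Remark.** On networks of bounded degree, Theorem 2 asks for $O(C)$ spare bikes per station. This order is right even for two-way networks. Let $C\geq2$ and take a square $p,a,b,a'$ with unit costs and $q=p$. Station $b$ has an excess of $C$, station $a$ lacks $\lfloor C/2\rfloor$ bikes, and station $a'$ lacks $\lceil C/2\rceil$. The loads $\lfloor C/2\rfloor,0,C,\lfloor C/2\rfloor$ show that $\mathrm{LB}=4$. A route of cost 4 must go once around the square. Its first move must bring everything that the first station lacks, so $p$ needs $\lfloor C/2\rfloor$ spare bikes.

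## 6. The logarithm is necessary

Throughout this section $C\ge2$ and $h=\lfloor C/2\rfloor\ge C/3$.

The truck will repeatedly drive down a road and take one of its exits. Along the road we install a mechanism which, when spare bikes are scarce, forces every section of the road to be used at a steady rate. The sequence of exits is then too evenly distributed for Schmidt's theorem.

### 6.1. Gears

A *lane of rate $\rho$* from $a$ to $b$ consists of $\rho$ copies of the move $(a,b,h)$.

A *gear* of even rate $\rho$, with $t\in\{2,3\}$ *ports*, has stations $u_1,\dots,u_t$ and $v_1,\dots,v_t$. For each $j$ modulo $t$, it contains

- $\rho/2$ moves $(u_j,v_j,2h)$, and
- $\rho/2$ moves $(u_j,v_{j+1},0)$.

Port $j$ consists of one lane of rate $\rho$ ending at $u_j$ and one lane of rate $\rho$ starting at $v_j$. No other move touches the gear. Each of its stations is entered and left $\rho$ times, and has gain zero.

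For $R\ge0$, a subset $S$ of the moves is *$R$-steady* if it is circulating and either $g_v(S)\ge-hR$ for all $v$, or $g_v(S)\le hR$ for all $v$. The *count* of a lane is the number of its moves in $S$.

**Lemma 5.** *In an $R$-steady set, the counts of any two lanes of the same gear differ by at most $10R$.*

*Proof.* Let $S$ contain $\alpha_j$ moves from $u_j$ to $v_j$, and $\beta_j$ moves from $u_j$ to $v_{j+1}$. Since $S$ is circulating, the lane into $u_j$ has count $\alpha_j+\beta_j$, and the lane out of $v_{j+1}$ has count $\beta_j+\alpha_{j+1}$. Hence
$$g_{u_j}(S)=h(\beta_j-\alpha_j),\qquad g_{v_{j+1}}(S)=h(\alpha_{j+1}-\beta_j).$$
In the cyclic sequence $\alpha_1,\beta_1,\dots,\alpha_t,\beta_t$, the increments are thus all at least $-R$, or all at most $R$. Each term is reached from each other term in at most five steps, so any two terms differ by at most $5R$. Each count is a sum of two terms. □

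### 6.2. A worksheet with no good ordering

Let $X,X_1,X_2$ be gears whose rates satisfy $\rho(X)=\rho(X_1)+\rho(X_2)$. We allow $X_1=X_2$. The *coupling* $X=X_1+X_2$ consists of two new stations $a,b$ and of the lanes
$$X\to a,\qquad a\to X_j,\qquad X_j\to b,\qquad b\to X\qquad(j=1,2).$$
Each lane has the rate of its gear. Each occurrence of a gear in the coupling uses one port. The coupling $X=X_1$, for equal rates, is defined in the same way with $j=1$ only.

Fix $s\ge2$ and put $m=\lceil2\log s\rceil$. The set $\Pi_s$ has a station $o=w_{s+1}$ and $s$ stages. Stage $i$, for $1\le i\le s$, consists of the following.

- A gear $T_i$ of rate $2^{m+1}$, and gears $Y_{i,k}$ of rate $i\,2^{k+1}$ for $0\le k\le m$.
- If $i\ge2$, the couplings $T_i=T_{i-1}$ and $Y_{i,m}=Y_{i-1,m}+T_i$. If $i=1$, the coupling $Y_{1,m}=T_1$.
- The couplings $Y_{i,k}=Y_{i,k-1}+Y_{i,k-1}$ for $1\le k\le m$.
- A station $w_i$, the two *road* lanes $w_{i+1}\to Y_{i,0}$ and $Y_{i,0}\to w_i$ of rate $2i$, and the *exit* lane $w_i\to o$ of rate 2.

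Every gear uses two or three ports. The set $\Pi_s$ is connected and circulating. All gains are zero, since every move outside the gears has load $h$. So $\Pi_s$ is a worksheet for $p=q=o$ and $x=y$. It has $O(sm)$ gears and lanes, of rate at most $4s^3$, whence $|\Pi_s|=O(s^4\log s)$.

The gears $Y_{i,m}$ are synchronized only up to an error of order $s^2R$. The $m$ halvings will divide this error by $s^2$.

**Lemma 6.** *Let $S\subseteq\Pi_s$ be $R$-steady, and let $N_i$ be the number of exit moves of stages $1,\dots,i$ in $S$. Then $|N_i-\frac isN_s|\le180R$ for all $i$.*

*Proof.* Put $D=10R$. For each gear $X$, let $\nu(X)$ be the count of one of its lanes. Put
$$\tau=\nu(T_1)/2^{m+1},\qquad\varepsilon(X)=\nu(X)-\tau\rho(X).$$
The station $a$ of a coupling is entered as often as it is left by $S$. By Lemma 5, every coupling therefore satisfies
$$\Bigl|\varepsilon(X)-\sum_j\varepsilon(X_j)\Bigr|\le3D.$$
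As $\varepsilon(T_1)=0$, we get $|\varepsilon(T_i)|\le3D(i-1)$, and then
$$|\varepsilon(Y_{i,m})|\le3D(1+\dots+i)\le3Ds^2\le3D\,2^m.$$
We also have $2|\varepsilon(Y_{i,k-1})|\le|\varepsilon(Y_{i,k})|+3D$. By downward induction on $k$, it follows that $|\varepsilon(Y_{i,k})|\le3D(2^k+1)$. For $k=0$ this reads
$$|\nu(Y_{i,0})-2i\tau|\le6D. \tag{1}$$

Let $U$ be the set of all stations of stages $1,\dots,i$. The moves between $U$ and its complement are those of

- the road lane $w_{i+1}\to Y_{i,0}$;
- the exit lanes of stages $1,\dots,i$;
- if $i<s$, one lane into and one lane out of each of $T_i$ and $Y_{i,m}$, coming from the couplings of stage $i+1$.

The set $S$ enters $U$ as often as it leaves it. By Lemma 5, the first lane has count within $D$ of $\nu(Y_{i,0})$, and each of the last two pairs has net contribution at most $D$ in absolute value. So $|N_i-\nu(Y_{i,0})|\le3D$. With (1), we obtain $|N_i-2i\tau|\le9D$. Using this for $i$ and for $s$ gives $|N_i-\frac isN_s|\le18D$. □

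**Theorem 3.** *There are constants $\kappa>0$ and $M_0$ such that the following holds for all $C\ge2$ and $M\ge M_0$. There is a worksheet with at most $M$ moves, with $p=q$ and $x=y$, each ordering of which*

- *leaves fewer than $x_v-\kappa C\log M$ bikes at some station $v$, and*
- *leaves more than $x_{v'}+\kappa C\log M$ bikes at some station $v'$.*

*Proof.* Take $\Pi_s$ with $s=\lfloor M^{1/5}\rfloor$. It has at most $M$ moves when $M$ is large. Consider an ordering and a number $R\geq0$ such that the truck always leaves at least $x_v-hR$ bikes at each station $v$, or always leaves at most $x_v+hR$.

For $1\le k\le2s$, let $S_k$ be the prefix ending with the $k$th exit move. It is a closed walk, hence circulating. We have $g_o(S_k)=0$. At any other station, the gain is zero or has not changed since the truck last left. So $S_k$ is $R$-steady.

Put $\xi_k=(i-1)/s$ if the $k$th exit move belongs to stage $i$. Let $\theta\in(0,1]$ and $i=\lceil\theta s\rceil$. For the set $S_k$ we have $N_s=k$ and $N_i=\#\{j\le k:\xi_j<\theta\}$. Since $|ki/s-k\theta|\le k/s\le2$, Lemma 6 gives
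$$\bigl|\,\#\{j\le k:\xi_j<\theta\}-k\theta\,\bigr|\le180R+2$$
for all $k$ and $\theta$. By Schmidt's theorem,
$$hR\ge\frac C{540}\bigl(\kappa_0\log(2s)-2\bigr).$$
For suitable absolute constants $\kappa$ and $M_0$, the right-hand side exceeds $\kappa C\log M$. □

### 6.3. One-way streets

Since $x=y$, nobody would drive through $\Pi_s$. We now turn it into the only cheapest worksheet of an instance.

Keep the stations of $\Pi_s$, all balanced, and keep $p=q=o$. For each move $(u,v,\ell)$ of $\Pi_s$, create three new stations and a one-way path $u\to a\to b\to a'\to v$, with
$$x_a-y_a=C-\ell,\qquad x_b-y_b=-C,\qquad x_{a'}-y_{a'}=\ell.$$
There are no other arcs, and every arc costs 1.

**Theorem 4.** *There are constants $\kappa'>0$ and $n_0$ such that the following holds for all $C\ge2$ and $n\ge n_0$. There are a strongly connected network with one-way streets, unit costs and at most $n$ stations, a station $p=q$, and imbalances $x_v-y_v\in[-C,C]$, for which*

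- *$\mathrm{OPT}>\mathrm{LB}$ whenever every station has at most $\kappa'C\log n$ spare bikes;*
- *whatever the numbers of spare bikes, every route of cost* LB *leaves more than $\max(x_v,y_v)+\kappa'C\log n$ bikes at some station $v$.*

*Proof.* Apply the construction to the worksheet $\Pi_s$ of Theorem 3 with $M=\lfloor n/4\rfloor$. The network is strongly connected and has at most $4|\Pi_s|\le n$ stations.

A worksheet must visit every station $b$, so it traverses every path at least once. Traversing each path once, with loads $\ell,C,0,\ell$, gives a worksheet. Hence $\mathrm{LB}=4|\Pi_s|$, and a cheapest worksheet traverses each path exactly once.

Its loads are then forced. The truck must enter $b$ full and leave it empty. The imbalances of $a$ and $a'$ force the first and last loads to be $\ell$. The orderings of this unique cheapest worksheet correspond to those of $\Pi_s$, with the same gains at the old stations. Both statements follow from Theorem 3. □

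**Remark.** If the streets of this network are made two-way, the same worksheet is still a cheapest one. Indeed, a closed walk from $o$ that visits $b$ makes at least four moves on the path of $b$. So the conclusion of Theorem 3 also applies, with another constant, to an optimal solution of the program of [1], equipped with a suitable orientation and flow.

On two-way streets, however, the driver may switch to another cheapest worksheet. For $C=2$ this is enough, so the one-way streets cannot be dropped from Theorem 4.

**Proposition 2.** *On a two-way network with $C=2$, we have $\mathrm{OPT}=\mathrm{LB}$ if every station has at least four spare bikes.*

*Proof.* Write a cheapest worksheet as $P\cup S$, as in the proof of Theorem 1. Give a move $(u,v,\ell)$ the weight $1-\ell$ at $u$ and the weight $\ell-1$ at $v$. *Reversing* it into $(v,u,2-\ell)$ changes neither its weights nor its cost. In a circulating set, the gain of a station is the sum of the weights there.

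At each station, pair moves of $S$ of weights $+1$ and $-1$ as long as possible, and pair the remaining moves arbitrarily. The pairs at a station then have total weights that are all nonnegative or all nonpositive. Following partners decomposes $S$ into undirected closed trails, which we make directed by reversing moves. Their passages are our pairs, so all levels of $v$ lie in $I(g_v(S),0)$. Lemma 4 joins these trails with $P$ into an ordering of a cheapest worksheet. As $|g_v(P)|\le C$, it has margin $2C=4$ everywhere. □

## 7. Open questions

### 7.1. Two-way networks of large degree

On two-way networks of maximum degree $\Delta\ge2$, the number of spare bikes per station that guarantees $\mathrm{OPT}=\mathrm{LB}$ lies between $\lfloor C/2\rfloor$ and $C(2+\lceil\log\Delta\rceil)$. Is it $O(C)$? By the remark following Theorem 4, a proof would have to change the worksheet, as in Proposition 2, and not only its order.

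### 7.2. Very long worksheets

Theorem 1 is optimal in terms of the number of moves. When the loads are prescribed and the number of partial moves is superpolynomial in the number $n$ of stations, is a margin of $O(C\log n)$ still enough?

### 7.3. Fewer spare bikes

Suppose that every station has $r$ truckloads of spare bikes. Does the worst ratio $\mathrm{OPT}/\mathrm{LB}$ tend to 1 as $r$ grows, uniformly in the network? With one-way streets, Theorem 4 shows that no fixed $r$ makes it equal to 1.

## References

1. M. Benchimol, P. Benchimol, B. Chappert, A. de la Taille, F. Laroche, F. Meunier, and L. Robinet, *Balancing the stations of a self service "bike hire" system*, RAIRO Operations Research **45** (2011), 37–61.
2. B.P. Bruck, F. Cruz, M. Iori, and A. Subramanian, *The static bike sharing rebalancing problem with forbidden temporary operations*, Transportation Science **53** (2019), 882–896.
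3. D. Chemla, F. Meunier, and R. Wolfler Calvo, *Bike sharing systems: solving the static rebalancing problem*, Discrete Optimization **10** (2013), 120–146.
4. G. Erdoğan, M. Battarra, and R. Wolfler Calvo, *An exact algorithm for the static rebalancing problem arising in bicycle sharing systems*, European Journal of Operational Research **245** (2015), 667–679.
5. H.N. Gabow, *Using Euler partitions to edge color bipartite multigraphs*, International Journal of Computer and Information Sciences **5** (1976), 345–355.
6. D. Gale, *A theorem on flows in networks*, Pacific Journal of Mathematics **7** (1957), 1073–1082.
7. V.S. Grinberg and S.V. Sevast'yanov, *Value of the Steinitz constant*, Functional Analysis and Its Applications **14** (1980), 125–126.
8. A. Kotzig, *Moves without forbidden transitions in a graph*, Matematický Časopis **18** (1968), 76–80.
9. W.M. Schmidt, *Irregularities of distribution, VII*, Acta Arithmetica **21** (1972), 45–50.
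10. D.B. Wilson, *Generating random spanning trees more quickly than the cover time*, Proceedings of the 28th ACM Symposium on Theory of Computing, 1996, 296–303.
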